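\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\first}{\operatorname{first}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Convergent Deterministic Methods for Continuous-Time Nonlinear Programming: Existence and Evaluation Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns continuous-time nonlinear programs with pointwise equality and inequality constraints and $n$ variables confined to a box. The convergence theory based on asymptotic Karush-Kuhn-Tucker (AKKT) conditions assumes that the iterates converge almost everywhere. We ask whether any deterministic method can guarantee this, using finitely many evaluations of the data and their derivatives per iteration. Without a constraint qualification, none can: every method that produces minimizing sequences for smooth convex problems in three variables diverges almost everywhere on one of them. For calm problems with normalized $C^r$ data, $r\ge2$, we construct a method whose whole sequence converges almost everywhere to a global solution, without convexity or a \L ojasiewicz gradient inequality. If $n\ge 3r$, it reaches AKKT residual $\eps$ with $\eps^{-n/r}$ evaluations, up to a factor that grows arbitrarily slowly. We show that no method using $o(\eps^{-n/r})$ evaluations converges on all these problems, even if the box is the only constraint and any stationary limit is accepted. In that case $O(\eps^{-3})$ evaluations suffice when convergence is not required. Analogous results hold for finite-dimensional programs.

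\textbf{Keywords:} Continuous-time programming, Asymptotic KKT conditions, Convergence of iterates, Constraint qualifications, Evaluation complexity.
\end{abstract}

\section{Introduction}\label{sec:intro}

Continuous-time programming began with the bottleneck problems of Bellman \cite{Bellman}. Numerical methods for the nonlinear case are recent. Do Monte, Moreira and de Oliveira \cite{MMO} carried over the asymptotic Karush-Kuhn-Tucker (AKKT) conditions, previously studied in finite dimensions \cite{AHM} and in Banach spaces \cite{BKMW}, and proposed an augmented Lagrangian method that uses them as a stopping test. The corresponding constraint qualification was identified in \cite{MMO2}.

Both convergence theorems in \cite{MMO} start from the assumption that the iterates converge almost everywhere. In finite dimensions one can pass to a convergent subsequence of any bounded sequence. In $L^\infty$ this is impossible, and the assumption becomes a substantial one. It is natural to try to remove it, by a better analysis or by a better method.

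Two mechanisms are commonly used to obtain convergence of the whole sequence of iterates. The first is convexity together with the existence of multipliers, as in the proximal method of multipliers of Rockafellar \cite{Rock}. The second is the Kurdyka-\L ojasiewicz inequality, which holds for analytic and semialgebraic data; see \cite{AMA,ABS,Josz} for descent methods and \cite{BST,LDWW} for Lagrangian methods. Outside these settings, particular methods are known to fail. Absil et al.\ \cite{AMA} give a smooth function with a spiralling gradient trajectory, Gilbert et al.\ \cite{GGK} give ill-behaved central paths, and Bolte and Pauwels \cite{BP} give smooth convex counterexamples for several algorithms. Such examples leave open the possibility that some other method always converges.

Complexity theory does treat all methods at once \cite{NY}, but its lower bounds concern the work needed to reach a given accuracy. See \cite{Vavasis,CDHS,BM,HZ} for approximate stationary points and \cite{ZCXZ} for convex problems without a Slater point. To our knowledge, the possibility and the cost of making the iterates converge have not been determined, even in finite dimensions.

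The present work addresses these two questions. We consider problems whose $n$ variables lie in a box, and all deterministic methods that make finitely many evaluations of the data and their derivatives per iteration. There are three results.

\begin{enumerate}
\item \emph{Without a constraint qualification, no method always converges} (Theorem~\ref{thm:convex}). Suppose a method produces minimizing sequences for convex $C^\infty$ problems with three variables, a linear objective and one inequality constraint. Then on one such problem its iterates diverge at almost every time, do not converge weakly, and are not relatively compact in $L^1$.

\item \emph{Without convexity, convergence has a cost whose exponent grows with $n$} (Theorem~\ref{thm:lower}). Let $n,r\ge2$ and let the box be the only constraint. If a method reaches AKKT residual $\eps$ within $o(\eps^{-n/r})$ evaluations for all objectives in the unit ball of $C^r$, then for one of them it diverges on a set of times of nearly full measure.

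\item \emph{Under calmness, convergence can be guaranteed, at essentially that cost if $n\ge3r$} (Theorem~\ref{thm:upper}). For data in the unit ball of $C^r$, an explicit penalty method converges almost everywhere to a global solution of every calm problem. It uses $\eps^{-\max\{n/r,3\}}$ evaluations, up to a factor that grows as slowly as we wish. At a higher cost, calmness can be replaced by its analogue with any prescribed modulus.
\end{enumerate}

For box-constrained problems, residual $\eps$ can be reached with $O(\eps^{-3})$ evaluations in every dimension. The exponent $n/r$ is therefore due entirely to the demand that the iterates converge. It resembles the classical exponent for global minimization \cite{NY}, but Theorem~\ref{thm:lower} asks neither for a global minimizer nor for any speed of convergence of the iterates.

Several tools are borrowed. Resisting oracles and hidden bumps go back to Nemirovski and Yudin \cite{NY}, and the device of waiting for a procedure to commit itself before changing the instance is familiar from Gold \cite{Gold}. The method of Section~\ref{sec:method} uses sampling on hyperplanes to trap a descent path \cite{BM,HZ}, the standard choice of the leftmost branch of a tree, and the linearized exact penalty iteration, whose complexity is analysed in \cite{CGT}. The proofs below are self-contained.

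Section~\ref{sec:prelim} fixes the problem and the notion of method. Sections~\ref{sec:convex}, \ref{sec:lower} and \ref{sec:method} prove the three results in turn. Section~\ref{sec:appl} applies the arguments to finite-dimensional programs, and Section~\ref{sec:concl} records what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $X=[-1,1]^n$ and $D=X\times[0,1]$. We study the problem
$$
\begin{array}{ll}
\text{minimize} & P(x)=\displaystyle\int_0^1\phi(x(t),t)\,dt\\[2mm]
\text{subject to} & h(x(t),t)=0,\quad g(x(t),t)\le0,\quad x(t)\in X\quad\text{a.e. } t\in[0,1],
\end{array}
\eqno{\text{(CTP)}}
$$
over measurable functions $x$, where $(\phi,h,g):D\to\mathbb R\times\mathbb R^p\times\mathbb R^m$. This is the problem of \cite{MMO}, with bounds on the variables listed separately. We write $\|\cdot\|$ for the Euclidean norm and $a^{\pm}=\max\{\pm a,0\}$. For a function $F$ on $D$, $\|F\|_r$ is the largest supremum norm of a partial derivative of order at most $r$ of a component of $F$.

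The Lagrangian and the infeasibility are
$$
L(x,u,v,t)=\phi(x,t)+u\cdot h(x,t)+v\cdot g(x,t),\qquad
\theta(x,t)=\sum_{i=1}^p|h_i(x,t)|+\sum_{j=1}^m g_j^+(x,t).
$$
Let $\phi^*(t)$ and $E(t)$ be the optimal value and the solution set of
$$
\text{minimize }\phi(x,t)\quad\text{subject to}\quad x\in X,\ \theta(x,t)=0. \eqno{(\mathrm P_t)}
$$
A measurable function with $x(t)\in E(t)$ a.e.\ is a global optimal solution of (CTP).

For $x\in X$ and $v\ge0$, the \emph{AKKT residual} is
$$
R(x,u,v,t)=\max_{x'\in X}\nabla_xL(x,u,v,t)\cdot(x-x')+\sum_{j=1}^m v_j\,g_j^-(x,t)\ \ge 0 .
$$

\begin{remark}\label{rem:akkt}
Put $q=\nabla_xL(x,u,v,t)$. Assign the multiplier $q_i^+$ to the bound $-x_i-1\le0$ and $q_i^-$ to the bound $x_i-1\le0$. The gradient of the full Lagrangian then vanishes, and $R$ is the sum of all the complementarity products. Hence, if $R(x^k(t),u^k(t),v^k(t),t)\to0$ a.e., we obtain an AKKT sequence in the sense of \cite[Definition 3.1]{MMO}. A feasible almost everywhere limit of such a sequence is called there a pointwise AKKT (pw-AKKT) solution.
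\end{remark}

\begin{definition}\label{def:method}
An \emph{evaluation} at a point of $D$ returns the values of $\phi,h,g$ and their partial derivatives up to order $r$ at that point. A \emph{method} is a deterministic rule that makes a sequence of evaluations and issues iterates $(x^k,u^k,v^k)\in L^\infty([0,1];\mathbb R^{n+p+m})$, $k=1,2,\dots$, with $x^k(t)\in X$ and $v^k(t)\ge0$. Each iterate is issued after finitely many evaluations. Every decision, including where to evaluate next, when to issue an iterate and what to issue, is a function of the answers received so far.
\end{definition}

No restriction is placed on memory or on the computations between evaluations. A method may refine its time mesh adaptively and share information between different times. A method that halts is regarded as repeating its last iterate. The next definition expresses the use of the residual as a stopping test.

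\begin{definition}\label{def:complexity}
A method has \emph{complexity $N(\cdot)$} on a class of problems if it issues a number $\delta_k\in[0,\infty]$ with each iterate so that, on every problem of the class,
$$
\int_0^1R(x^k(t),u^k(t),v^k(t),t)\,dt\le\delta_k\quad\text{for all }k,
$$
and, for each $\eps\in(0,1)$, an iterate with $\delta_k\le\eps$ is issued after at most $N(\eps)$ evaluations.
\end{definition}

Throughout, $r\ge2$ is a fixed integer. We use the following hypotheses.
\begin{itemize}
\item[(H1)] The data are of class $C^r$, $\|(\phi,h,g)\|_r\le1$, and $(\mathrm P_t)$ is feasible for a.e.\ $t$.
\item[(H2)] For a.e.\ $t$ there is $c(t)<\infty$ such that $\phi^*(t)\le\phi(x,t)+c(t)\,\theta(x,t)$ for all $x\in X$.
\end{itemize}
Given a continuous nondecreasing function $\mu$ on $[0,\infty)$ with $\mu(0)=0$, we denote by (H2$_\mu$) the same condition as (H2) with $\mu(\theta(x,t))$ in place of $\theta(x,t)$.

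\begin{remark}
Hypothesis (H2) is calmness of $(\mathrm P_t)$, that is, exactness of the $\ell_1$ penalty \cite{Burke}. No bound on $c(t)$ is assumed. Under (H1), it holds whenever a local Lipschitz error bound holds at each point of $E(t)$. Indeed, points violating the inequality with constants tending to infinity would accumulate in $E(t)$, contradicting the error bound. Thus (H2) follows from the usual constraint qualifications, such as that of Mangasarian and Fromovitz.

With $\mu(s)=1/\log(2+1/s)$, hypothesis (H2$_\mu$) follows from a H\"older error bound of any exponent. It therefore holds for every objective satisfying (H1) if the constraints are analytic in $x$ near $X$ \cite{LP}.
\end{remark}

Finally, we fix the function $\beta$ given by $\beta(s)=0$ for $s\le0$ and $\beta(s)=\int_0^s\exp(-1/\xi)\,d\xi$ for $s>0$. It is convex and of class $C^\infty$, and $0<\beta'<1$ on $(0,\infty)$.

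\section{Convex Problems without Constraint Qualifications}\label{sec:convex}

Let $\mathcal K$ be the class of problems satisfying (H1) with $n=3$, $p=0$, $m=1$ and $\phi(x,t)=x_3$, where $g\in C^\infty(D)$ is convex in $x$. In this section an evaluation may return the derivatives of all orders.

\begin{definition}
A method is \emph{consistent} on $\mathcal K$ if, for every problem in $\mathcal K$ with optimal value $P^*$,
$$
\int_0^1\theta(x^k(t),t)\,dt\to0\qquad\text{and}\qquad\limsup_{k\to\infty}P(x^k)\le P^*.
$$
\end{definition}

By convexity, $\phi(x,t)\le\phi^*(t)+R(x,u,v,t)$. So a method is consistent as soon as it drives the infeasibility and the AKKT residual to zero in $L^1$. The next theorem shows that such a method can be made to follow any prescribed sequence of functions.

\begin{theorem}\label{thm:convex}
Consider a method that is consistent on $\mathcal K$, and let $a_j:[0,1]\to[-1,1]$, $j\ge1$, be $C^\infty$ functions. There are a problem in $\mathcal K$ and indices $k_1<k_2<\cdots$ such that the first components of the iterates satisfy
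\begin{equation}\label{eq:follow}
\|x_1^{k_j}-a_j\|_{L^1}<2^{-j}\quad\text{for all }j .
\end{equation}
In particular, there is a problem in $\mathcal K$ for which
\begin{itemize}
\item[(a)] $\{x^k(t)\}$ diverges for almost every $t$;
\item[(b)] $\{x^k\}$ does not converge weakly in $L^1$;
\item[(c)] some subsequence of $\{x^k\}$ has no almost everywhere convergent subsequence.
\end{itemize}
\end{theorem}

The proof rests on the fact that a very small change of $g$ can remove a large part of the feasible set.

\begin{lemma}\label{lem:cut}
Let $g,\ell\in C^\infty(D)$ be convex in $x$, with $g\ge0$. Let $S\subset\{g>0\}$ be finite, and let $\nu\in\mathbb N$ and $\eta>0$. There is $\tilde g\in C^\infty(D)$, convex in $x$, such that $\tilde g\ge g$, $\tilde g=g$ near $S$, $\|\tilde g-g\|_\nu\le\eta$, and
$$
\{\tilde g=0\}=\{g=0\}\cap\{\ell\le0\}.
$$
\end{lemma}

\begin{proof}
Take $\tilde g=g+\lambda\beta(\lambda\ell-g)$ with $\lambda\in(0,1]$. The function $(a,b)\mapsto a+\lambda\beta(b-a)$ is convex and nondecreasing in each argument, so $\tilde g$ is convex in $x$. Clearly $\tilde g\ge g$, and its zero set is as stated. For small $\lambda$, we have $\lambda\ell-g<0$ near $S$ and $\|\tilde g-g\|_\nu\le\eta$.
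\end{proof}

We call the passage from $g$ to $\tilde g$ a \emph{cut with $\ell$ that protects $S$}.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
By adding idle evaluations, we may assume that the method always makes infinitely many of them. Put $\psi_0=-1$ and
$$
\psi_j(x_1,t)=-2^{-j}+2^{-j-3}(x_1-a_j(t))^2,\qquad j\ge1 .
$$
Then $-2^{-j}\le\psi_j\le-2^{-j-1}$ on $D$, so $\psi_j\le\psi_{j+1}<0$. For $I\subset[-1,1]$, let
$$
Z_j(I)=\{(x,t)\in D:\ x_2\in I,\ x_3\ge\psi_j(x_1,t)\}.
$$
We construct nonnegative functions $g_j$, nondegenerate compact intervals $I_j$ and integers $q_j$ with the following property: the zero set of $g_j$ is $Z_j(I_j)$, and the first $q_j$ points evaluated by the method on $g_j$ have $x_2\notin I_j$. We start with $g_0=0$, $I_0=[-1,1]$ and $q_0=k_0=0$. Let $j\ge1$, suppose that stage $j-1$ is complete, and write $q=q_{j-1}$.

\medskip
\noindent\textit{Keeping the evaluations infeasible.}
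Cut $g_{j-1}$ with $\psi_j-x_3$, protecting the first $q$ evaluation points, so that the result $g^{(q)}$ satisfies $\|g^{(q)}-g_{j-1}\|_{r+j}\le2^{-j-1}$. Put $I^{(q)}=I_{j-1}$.

Suppose that $i\ge q$, that $g^{(i)}$ has zero set $Z_j(I^{(i)})$, and that the first $i$ points evaluated on $g^{(i)}$ have $x_2\notin I^{(i)}$. Choose a nondegenerate interval $I^{(i+1)}=[b,b']\subset I^{(i)}$ that excludes the $x_2$-coordinate of evaluation point $i+1$. Cut $g^{(i)}$ with $(x_2-b)(x_2-b')$, protecting the first $i$ points, so that
$$
\|g^{(i+1)}-g^{(i)}\|_{r+i+j}\le2^{-i-j-2}.
$$
The first $i$ answers are unchanged, and hence so are the first $i+1$ evaluation points. The supposition thus holds for $i+1$.

The functions $g^{(i)}$ increase and converge in $C^\infty(D)$ to some $g^{(\infty)}$. Its zero set is $Z_j(I^{(\infty)})$, where $I^{(\infty)}=\bigcap_iI^{(i)}\neq\emptyset$. The cuts of stage $j$ have total size at most $2^{-j}$ in $\|\cdot\|_{r+j}$, so $\|g^{(\infty)}\|_r\le1$. Therefore $g^{(\infty)}$ defines a problem in $\mathcal K$, and its optimal value is $-2^{-j}$. For each $i\ge q$, the method receives the same first $i$ answers on $g^{(\infty)}$ as on $g^{(i)}$.

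\medskip
\noindent\textit{Use of consistency.}
Let $\eta>0$. The function $g^{(\infty)}$ is nonnegative, and it is positive on the compact set where $x_3\le\psi_j-\eta$. Hence $x_3+\rho\,g^{(\infty)}\ge\psi_j-\eta$ on $D$ for some $\rho>0$. Integrating along the iterates produced on $g^{(\infty)}$, we get
$$
2^{-j-3}\int_0^1(x_1^k-a_j)^2\,dt\le P(x^k)+2^{-j}+\rho\int_0^1\theta(x^k(t),t)\,dt+\eta .
$$
By consistency, the upper limit of the right-hand side is at most $\eta$. Since $\eta$ is arbitrary, $x_1^k\to a_j$ in $L^1$.

Choose $k_j>k_{j-1}$ with $\|x_1^{k_j}-a_j\|_{L^1}<2^{-j}$. Choose $q_j>q_{j-1}$ so that $x^{k_j}$ is issued within $q_j$ evaluations, and set $g_j=g^{(q_j)}$ and $I_j=I^{(q_j)}$. This completes stage $j$. The method issues the same iterate $x^{k_j}$ on $g_j$.

\medskip
\noindent\textit{Passage to the limit.}
Since $\|g_j-g_{j-1}\|_{r+j}\le2^{-j}$, the functions $g_j$ converge in $C^\infty(D)$ to a function $g$ that is convex in $x$ and satisfies $\|g\|_r\le1$. It vanishes where $x_2\in\bigcap_jI_j$ and $x_3\ge0$, so it defines a problem in $\mathcal K$. All cuts after stage $j$ protect the first $q_j$ evaluation points. Hence the method issues the same $x^{k_j}$ on $g$ as on $g_j$, which proves \eqref{eq:follow}.

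Now choose $\{a_j\}$ so that each of the functions $1$, $-1$ and $\cos(2\pi it)$, $i\ge1$, occurs infinitely often. The errors in \eqref{eq:follow} are summable, so $x_1^{k_j}-a_j\to0$ both almost everywhere and in $L^1$. The constants $\pm1$ give (a) and (b). The cosines are bounded and orthogonal, with equal $L^2$ norms, so no subsequence of them converges almost everywhere. This gives (c).
\end{proof}

\begin{remark}
The theorem also holds for idealized consistent procedures that use infinitely many evaluations per iteration, provided each $x^k$ depends continuously on $g$, from $C^\infty(D)$ to $L^1$. The cuts in $x_2$ are then unnecessary. After cutting with $\psi_j-x_3$, one chooses $k_j$ by consistency and takes all later cuts so small that the strict inequality \eqref{eq:follow} persists in the limit.
\end{remark}

\section{A Lower Bound for Nonconvex Problems}\label{sec:lower}

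We now remove all difficulties caused by the constraints. Let $\mathcal B$ be the class of problems with $p=m=0$, $\phi\in C^r(D)$ and $\|\phi\|_r\le1$. These problems satisfy (H1) and (H2).

\begin{theorem}\label{thm:lower}
Let $n\ge2$. Suppose that a method has complexity $N(\cdot)$ on $\mathcal B$, with
\begin{equation}\label{eq:fast}
\liminf_{\eps\to0}\ \eps^{n/r}N(\eps)=0 .
\end{equation}
Then, for every $\eta\in(0,1)$, there is a problem in $\mathcal B$ on which $\{x^k(t)\}$ diverges for all $t$ in a set of measure at least $1-\eta$.
\end{theorem}

The idea is as follows. A valley with a small slope $\alpha$ forces the method to move to its lower end. By then the method has made too few evaluations to rule out channels of width about $\alpha^{1/r}$ along the valley. We dig such channels, give them the opposite slope, and repeat. The main task is to ensure that no stationary point survives at the old end and that none appears on the walls of a channel.

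Write $x=(s,y)$, with $s\in[-1,1]$ and $y\in[-1,1]^{n-1}$. For $f\in C^\infty(X)$, the residual is $R_f(x)=\max_{x'\in X}\nabla f(x)\cdot(x-x')$. The first lemma provides profiles whose minimizer cannot be read off from their derivatives elsewhere.

Let $W$ be the set of irrational numbers in $(1/2,1)$. For $w\in W$ and $\nu\ge1$, let $I_\nu(w)$ be the closed dyadic interval of length $2^{-\nu}$ that contains $w$.

\begin{lemma}\label{lem:profile}
There are $c_0>0$ and functions $\sigma_w\in C^\infty(\mathbb R)$, $w\in W$, with derivatives of each order bounded uniformly in $w$, such that
\begin{itemize}
\item[(a)] $-1\le\sigma_w\le0$, and $\sigma_w'\le-c_0$ on $[-1,1/4]$;
\item[(b)] $(s-w)\sigma_w'(s)>0$ for $s\in[-1,1]\setminus\{w\}$;
\item[(c)] if $w'\in W\cap I_\nu(w)$, then $\sigma_{w'}(s)=\sigma_w(s)$ whenever $|s-w|>3\cdot2^{-\nu}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take an even function $B\in C^\infty(\mathbb R)$ with $B=1$ on $[0,1/2]$, $B'<0$ on $(1/2,4)$ and $B=0$ on $[4,\infty)$. Let $z_\nu$ be the midpoint of $I_\nu(w)$, and put
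$$
\sigma_w(s)=-\sum_{\nu\ge1}2^{-\nu^2}B\big(2^\nu(s-z_\nu)\big).
$$
The series and all its derivatives converge uniformly in $(s,w)$, and $-1\le\sigma_w\le0$. Each term is nonincreasing to the left of $w$ and nondecreasing to the right. Since $z_1=3/4$, the first term does not depend on $w$ and has negative derivative on $[-1,1/2)$. This proves (a), and (b) for $s<1/2$.

If $s\in[1/2,1]\setminus\{w\}$, then $s\in I_{\nu-1}(w)\setminus I_\nu(w)$ for some $\nu\ge2$. Thus $1/2<2^\nu|s-z_\nu|\le3/2$, and term $\nu$ has nonzero derivative at $s$. This proves (b). In (c), the first $\nu$ terms of the two series agree, and the others are supported within $3\cdot2^{-\nu}$ of $w$.
\end{proof}

\begin{definition}
A function $f\in C^\infty(X)$ is a \emph{valley} with profile $\pi$, bottom $s^*$ and closed ball $Y\subset[-1,1]^{n-1}$ if
\begin{itemize}
\item[(V1)] $f(s,y)=\pi(s)$ whenever $y\in Y$;
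\item[(V2)] $\nabla_yf(s,y)\cdot(y-y')\ge0$ for all $(s,y)\in X$ and $y'\in Y$;
\item[(V3)] $R_f(s,y)=0$ implies $s=s^*$.
\end{itemize}
\end{definition}

Fix $\kappa\in C^\infty(\mathbb R)$ with $\kappa(0)=1$, $\kappa'<0$ on $[0,\beta(2))$ and $\kappa=0$ on $[\beta(2),\infty)$. For a centre $y_0$ and a radius $\lambda>0$, define
\begin{equation}\label{eq:chi}
d(y)=\beta\big(\lambda^{-2}\|y-y_0\|^2-1\big),\qquad\chi(y)=\kappa(d(y)).
\end{equation}
The function $d$ is convex and vanishes exactly on the closed ball $\bar B(y_0,\lambda)$. The function $\chi$ equals $1$ on that ball and is supported in $\bar B(y_0,\sqrt3\lambda)$.

\begin{lemma}\label{lem:dig}
Let $f$ be a valley with profile $\pi$, bottom $s^*$ and ball $Y\supset\bar B(y_0,2\lambda)$. Let $b<\min_{[-1,1]}\pi$ and $e\in\{-1,1\}$, and let $c\in C^\infty(\mathbb R)$ be nonnegative with $c(s^*)>0$. For $\alpha>0$ and $w\in W$, put
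$$
\tilde\pi(s)=b+\alpha\sigma_w(es),\qquad
\tilde f(s,y)=f(s,y)+\big(\tilde\pi(s)-\pi(s)\big)\chi(y)+c(s)d(y).
$$
Then $\tilde f$ is a valley with profile $\tilde\pi$, bottom $ew$ and ball $\bar B(y_0,\lambda)$. Moreover, there are $\alpha_0,\gamma>0$, independent of $\alpha$ and $w$, such that
\begin{equation}\label{eq:slope}
R_{\tilde f}(s,y)\ge\gamma\alpha\quad\text{whenever }\alpha\le\alpha_0\text{ and }es\le1/4 .
\end{equation}
\end{lemma}

\begin{proof}
We also allow $\alpha=0$. Property (V1) is immediate. We have $\nabla_y\tilde f=\nabla_yf+A\nabla d$, where
$$
A(s,y)=\big(\pi(s)-\tilde\pi(s)\big)\,|\kappa'(d(y))|+c(s)\ge0,
\qquad \pi-\tilde\pi\ge\min\pi-b>0 .
$$
Let $y'\in\bar B(y_0,\lambda)\subset Y$. Convexity gives $\nabla d(y)\cdot(y-y')\ge d(y)$. Together with (V2) for $f$, this yields
\begin{equation}\label{eq:radial}
R_{\tilde f}(s,y)\ge\nabla_y\tilde f(s,y)\cdot(y-y')\ge A(s,y)\,d(y).
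\end{equation}
In particular, $\tilde f$ satisfies (V2).

Suppose that $R_{\tilde f}(s,y)=0$ and $d(y)>0$. Then $A(s,y)=0$. This forces $\kappa'(d(y))=0$, so $\chi(y)=0$ and $\nabla\chi(y)=0$. It also forces $c(s)=0$, so $c'(s)=0$ and $s\ne s^*$. Hence $\nabla\tilde f=\nabla f$ at $(s,y)$, contradicting (V3) for $f$. We conclude that
\begin{equation}\label{eq:nozero}
R_{\tilde f}>0\ \text{ on }\{d>0\},\quad\text{for every }\alpha\ge0 .
\end{equation}
On $\{d=0\}$ we have $R_{\tilde f}(s,y)\ge\tilde\pi'(s)(s-ew)$. For $\alpha>0$ this is positive unless $s=ew$, by Lemma~\ref{lem:profile}(b). Thus (V3) holds.

It remains to prove \eqref{eq:slope}. For $\alpha=0$ the function $\tilde f$ does not depend on $w$, and by \eqref{eq:nozero} its residual is bounded away from zero on the compact set $\{d\ge\beta(1)\}$. For $\alpha>0$ the gradient changes by $O(\alpha)$, uniformly in $w$. So \eqref{eq:slope} holds on that set for suitable $\alpha_0\le1$ and $\gamma$.

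On the set $\{d\le\beta(1)\}$ we have $y\in Y$ and $A\ge a$, for some $a>0$ independent of $\alpha$ and $w$. There,
$$
|\partial_s\tilde f-\tilde\pi'|=|(\pi'-\tilde\pi')(1-\chi)+c'd|\le Cd,
$$
with $C$ independent of $\alpha\le1$ and $w$. If $es\le1/4$, then $(s+e/2,y)\in X$, and Lemma~\ref{lem:profile}(a) gives
$$
2R_{\tilde f}\ge-e\,\partial_s\tilde f\ge c_0\alpha-Cd .
$$
Since $d\le R_{\tilde f}/a$ by \eqref{eq:radial}, we obtain $(2+C/a)R_{\tilde f}\ge c_0\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $e_j=(-1)^j$ and $\eta_j=2^{-j-3}\eta$ for $j\ge0$, so that $\sum_j\eta_j=\eta/4$. We construct smooth objectives $\phi_j$, finite sets $S_j\subset D$, tolerances $\eps_j$ and indices $k_j$, starting from $\phi_{-1}=0$, $S_{-1}=\emptyset$, $\eps_{-1}=1$ and $k_{-1}=0$.

At the beginning of stage $j$ we have functions $G_j,H_j\in C^\infty(D)$, numbers $b_j\in\mathbb R$ and $\lambda_j,\gamma_j>0$, and a finite family $\mathcal J_j$ of disjoint nondegenerate compact intervals with union $T_j\subset[0,1]$. We write
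$$
\phi_j^{\alpha,w}(x,t)=G_j(x,t)+\alpha\,\sigma_w(e_js)\,H_j(x,t),
$$
and we require the following.
\begin{itemize}
\item[(I1)] $\|G_j-\phi_{j-1}\|_r\le\eta_j$. Near $S_{j-1}$, we have $G_j=\phi_{j-1}$ and $H_j=0$.
\item[(I2)] Let $\alpha>0$ be sufficiently small, independently of $w\in W$, and let $J\in\mathcal J_j$. Then $\phi_j^{\alpha,w}(\cdot,t)$ is the same function for all $t\in J$. It is a valley with profile $b_j+\alpha\sigma_w(e_js)$, bottom $e_jw$ and a ball $Y_J$ of radius $\lambda_j$. Its residual is at least $\gamma_j\alpha$ wherever $e_js\le1/4$.
\end{itemize}
For $j=0$ these conditions hold with $G_0=0$, $H_0=1$, $b_0=0$, $\lambda_0=1$, $\gamma_0=c_0/2$ and $\mathcal J_0=\{[0,1]\}$. We now carry out stage $j$.

\medskip
\noindent\textit{Choice of the slope.}
Fix $\zeta\in C^\infty(\mathbb R)$ with compact support in $(0,1)$ and $\zeta=1$ on $[\eta_j/2,1-\eta_j/2]$. For an interval $U$, let $\zeta_U$ be its affine rescaling to $U$. By scaling, there is a constant $C_j$ such that
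\begin{equation}\label{eq:norm}
\big\|(2+\sigma_w(e_js))\,\chi(y)\,\zeta_U(t)\big\|_r\le C_j\lambda^{-r}
\end{equation}
for all $w\in W$ and all functions $\chi$ in \eqref{eq:chi} with $\lambda\le|U|\le1$. Also, there is $c_n>0$ such that, for $\lambda\le\lambda_j/2$, a ball of radius $\lambda_j$ in $\mathbb R^{n-1}$ contains at least $c_n(\lambda_j/\lambda)^{n-1}$ disjoint closed balls of radius $2\lambda$. For $\alpha>0$, set
$$
\eps_j=\eta_j\gamma_j\alpha,\qquad
\lambda=\Big(\frac{2C_j\alpha}{\eta_{j+1}}\Big)^{1/r},\qquad
M=c_n\Big(\frac{\lambda_j}{\lambda}\Big)^{n-1}.
$$
The quantity $\lambda N(\eps_j)/M$ equals $\eps_j^{n/r}N(\eps_j)$ times a factor independent of $\alpha$. By \eqref{eq:fast}, there are arbitrarily small $\alpha$ for which
\begin{equation}\label{eq:few}
2\lambda N(\eps_j)/M\le\eta_j .
\end{equation}
We fix one so small that (I2) applies, $\eps_j<\eps_{j-1}$, $\lambda\le\lambda_j/2$, $\lambda\le|J|$ for all $J\in\mathcal J_j$, and $\|\phi_j^{\alpha,w}-G_j\|_r\le\eta_j$ for all $w$. Then $\|\phi_j^{\alpha,w}\|_r\le2\sum_{i\le j}\eta_i\le1$, so all these objectives belong to $\mathcal B$.

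\medskip
\noindent\textit{Choice of the bottom.}
We claim that, for some $w\in W$, the method applied to $\phi_j^{\alpha,w}$ never evaluates at a point with $e_js=w$. For each dyadic interval $I\subset[1/2,1]$, pick $w_I\in W\cap I$. The runs on the objectives $\phi_j^{\alpha,w_I}$ contain countably many evaluations in total. Choose $w\in W$ different from the value of $e_js$ at all of them.

Suppose that the run on $\phi_j^{\alpha,w}$ has a first evaluation with $e_js=w$. For large $\nu$, the finitely many earlier evaluations satisfy $|e_js-w|>3\cdot2^{-\nu}$. By Lemma~\ref{lem:profile}(c), the run on $\phi_j^{\alpha,w_I}$ with $I=I_\nu(w)$ receives the same earlier answers, so it also evaluates at a point with $e_js=w$. This contradicts the choice of $w$ and proves the claim.

Set $\phi_j=\phi_j^{\alpha,w}$. In the run on $\phi_j$, let $k_j$ be the first index with $\delta_k\le\eps_j$, and let $S_j$ be the set of points evaluated before $x^{k_j}$ is issued. Then $S_j$ has at most $N(\eps_j)$ points. By (I1), the runs on $\phi_j$ and $\phi_{j-1}$ agree up to iterate $k_{j-1}$. As $\eps_j<\eps_{j-1}$, it follows that $k_j\ge k_{j-1}$ and $S_j\supset S_{j-1}$. By (I2) and Markov's inequality, the set
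\begin{equation}\label{eq:bad}
F_j=\{t\in T_j:\ e_jx_1^{k_j}(t)\le1/4\}
\end{equation}
has measure at most $\eps_j/(\gamma_j\alpha)=\eta_j$.

\medskip
\noindent\textit{Construction of the channels.}
Divide each $J\in\mathcal J_j$ into intervals with lengths between $\lambda$ and $2\lambda$. Discard such an interval if at least $M$ points of $S_j$ have their time coordinate in its interior. By \eqref{eq:few}, the discarded intervals have total length at most $\eta_j$.

Let $U\subset J$ be a remaining interval. Since $Y_J$ contains at least $M$ disjoint closed balls of radius $2\lambda$, we can choose one of them, $\bar B(y_U,2\lambda)$, such that no point $(s,y,t)\in S_j$ has both $y\in\bar B(y_U,2\lambda)$ and $t\in\operatorname{int}U$. Let $d_U$ and $\chi_U$ be given by \eqref{eq:chi} with centre $y_U$. Define
\begin{align*}
H_{j+1}&=\sum_U\zeta_U(t)\chi_U(y),\\
G_{j+1}&=\phi_j-\alpha\big(2+\sigma_w(e_js)\big)H_{j+1}+c(s)\sum_U\zeta_U(t)d_U(y).
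\end{align*}
Here $c\in C^\infty(\mathbb R)$ is nonnegative, satisfies $c(e_jw)>0$, and vanishes near the $s$-coordinates of the points of $S_j$. Such a function exists by the choice of $w$. We scale it so that the last term of $G_{j+1}$ has norm $\|\cdot\|_r$ at most $\eta_{j+1}/2$. The middle term satisfies the same bound, by \eqref{eq:norm} and the definition of $\lambda$, because the $\zeta_U$ have disjoint supports. Both terms and $H_{j+1}$ vanish near $S_j$. Thus (I1) holds for $j+1$.

Let $\mathcal J_{j+1}$ consist of the compact intervals of length $(1-\eta_j)|U|$ concentric with the remaining intervals $U$. Put $\lambda_{j+1}=\lambda$ and $b_{j+1}=b_j-2\alpha$, which is below the minimum of the current profile. On each interval of $\mathcal J_{j+1}$ we have $\zeta_U=1$, so $\phi_{j+1}^{\alpha',w'}(\cdot,t)$ is exactly the function $\tilde f$ of Lemma~\ref{lem:dig} with $f=\phi_j(\cdot,t)$, $b=b_{j+1}$, $e=e_{j+1}$ and parameters $\alpha',w'$. There are finitely many such intervals, so the lemma gives (I2) for $j+1$. Finally, $T_{j+1}\subset T_j$ and $|T_j\setminus T_{j+1}|\le2\eta_j$. This completes stage $j$.

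\medskip
\noindent\textit{Passage to the limit.}
Since $\|\phi_j-\phi_{j-1}\|_r\le2\eta_j$, the functions $\phi_j$ converge in $C^r(D)$ to an objective $\phi$ in $\mathcal B$. All changes after stage $j$ vanish near $S_j$, so $\phi$ and $\phi_j$ have the same derivatives up to order $r$ on $S_j$. The method therefore issues the same iterate $x^{k_j}$ on both.

The set $\bigcap_jT_j\setminus\bigcup_jF_j$ has measure at least $1-3\sum_j\eta_j\ge1-\eta$. For $t$ in this set, \eqref{eq:bad} gives $(-1)^jx_1^{k_j}(t)>1/4$ for all $j$. Consequently the nondecreasing indices $k_j$ increase strictly, and $\{x^k(t)\}$ diverges.
\end{proof}

\section{A Convergent Penalty Method}\label{sec:method}

This section presents a method that converges under calmness and nearly attains the preceding bound.

\begin{theorem}\label{thm:upper}
Fix $n,p,m$ and $r\ge2$.
\begin{itemize}
\item[(a)] Let $\omega(\eps)\to\infty$ as $\eps\to0$. There is a method with the following properties. On the problems satisfying (H1), it has a complexity with
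$$
N(\eps)\le\omega(\eps)\,\eps^{-\max\{n/r,\,3\}}\quad\text{for small }\eps,
$$
and its residual tends to zero uniformly in $t$. If (H2) also holds, then $x^k(t)\to\bar x(t)$ a.e., where $\bar x$ is a global optimal solution and a pw-AKKT solution of (CTP).
\item[(b)] For each prescribed $\mu$, there is a method with the same convergence properties on all problems satisfying (H1) and (H2$_\mu$). No bound of the form given in (a) is claimed for it.
\end{itemize}
\end{theorem}

We assume (H1) for the rest of the section, and $C$ denotes constants that depend only on $n,p,m,r$. For $\rho\ge1$, let $\Phi_\rho=\phi+\rho\theta$. We fix a constant $\Lambda\ge1$, also depending only on $n,p,m,r$, such that:
\begin{itemize}
\item $\Phi_\rho$ is $\Lambda\rho$-Lipschitz on $D$ for the maximum norm $|\cdot|_\infty$;
\item $R(x,u,v,\cdot)$ is $\Lambda\rho$-Lipschitz whenever $|(u,v)|_\infty\le\rho$;
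\item replacing the data by their Taylor polynomials of degree $r-1$ at $\xi_0\in D$ changes $\Phi_\rho(\xi)$ by at most $\Lambda\rho|\xi-\xi_0|_\infty^r$.
\end{itemize}

The method has a local phase, which reduces the residual, and a selection phase, which decides where the local phase starts. The local phase is standard; compare \cite{CGT}.

\begin{lemma}\label{lem:local}
Let $t\in[0,1]$, $z\in X$, $\rho\ge1$ and $\eps\in(0,1]$. With at most $C\rho^2\eps^{-2}$ evaluations, one can compute $(x,u,v)$ with $x\in X$, $v\ge0$, $|(u,v)|_\infty\le\rho$, $R(x,u,v,t)\le\eps$ and
\begin{equation}\label{eq:move}
\|x-z\|\le C\,\frac{\Phi_\rho(z,t)-\Phi_\rho(x,t)}{\eps}.
\end{equation}
Moreover, $z$ is joined to $x$ by a path in $X$ on which $\Phi_\rho(\cdot,t)\le\Phi_\rho(z,t)$.
\end{lemma}

\begin{proof}
We omit $t$ and put $K=n(1+p+m)\rho$. Let $M_x$ be the convex function obtained from $\Phi_\rho$ by linearizing the data at $x$. The function $M_x+\frac K2\|\cdot-x\|^2$ is $K$-strongly convex, majorizes $\Phi_\rho$ on $X$, and agrees with it at $x$. Let $x^+$ be its minimizer over $X$, and put $\Delta=\|x^+-x\|$. Then $\Phi_\rho\le\Phi_\rho(x)$ on the segment $[x,x^+]$, and
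$$
\Phi_\rho(x^+)\le\Phi_\rho(x)-\tfrac K2\Delta^2 .
$$
The optimality conditions for $x^+$ give $u\in[-\rho,\rho]^p$ and $v\in[0,\rho]^m$ such that $q=\nabla_xL(x,u,v)$ satisfies
$$
\big(q+K(x^+-x)\big)\cdot(x^+-x')\le0\quad\text{for all }x'\in X,
$$
and $v_j=0$ whenever $g_j(x)+\nabla g_j(x)\cdot(x^+-x)<0$. Since $\|q\|\le K$, it follows that $q\cdot(x-x')\le(1+2\sqrt n)K\Delta$ and $v_jg_j^-(x)\le\rho\sqrt n\,\Delta$. Therefore $R(x,u,v)\le C_1K\Delta$, with $C_1=2+2\sqrt n$.

Start from $x=z$. If $C_1K\Delta\le\eps$, return $(x,u,v)$. Otherwise replace $x$ by $x^+$ and repeat. Each replacement lowers $\Phi_\rho$ by at least
$$
\frac{\eps\Delta}{2C_1}\ge\frac{\eps^2}{2C_1^2K}.
$$
Summing the left-hand quantities gives \eqref{eq:move}. The right-hand quantity bounds the number of steps, because $|\Phi_\rho|\le C\rho$.
\end{proof}

\begin{remark}\label{rem:cheap}
On $\mathcal B$, apply Lemma~\ref{lem:local} with $\rho=1$ and $\eps=2^{-k}$ at $2^k$ equally spaced times, and extend the results as a step function. This gives a method of complexity $O(\eps^{-3})$ in every dimension. By Theorem~\ref{thm:lower}, no method of that complexity always converges when $n>3r$.
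\end{remark}

We turn to the selection phase. The \emph{dyadic cubes of level $j$} are the closed cubes of side $2^{1-j}$ obtained from $X$ by repeated bisection. Fix an order of the $2^n$ children of each cube. For a nonempty compact set $A\subset X$, put $Q_0(A)=X$, and let $Q_{j+1}(A)$ be the first child of $Q_j(A)$ that meets $A$. These cubes shrink to a point of $A$, which we denote by $\first(A)$. For finite $A$ it is found in finitely many steps.

\begin{lemma}\label{lem:select}
Let $A$ and $A_k$, $k\ge1$, be nonempty compact subsets of $X$. Suppose that $\max_{x\in A_k}\operatorname{dist}(x,A)\to0$, and that every dyadic cube that meets $A$ also meets $A_k$ for all large $k$. Then, for each $j$, we have $Q_j(A_k)=Q_j(A)$ for all large $k$. In particular, $\first(A_k)\to\first(A)$.
\end{lemma}

\begin{proof}
We argue by induction on $j$. The children of $Q_j(A)$ that precede $Q_{j+1}(A)$ are at positive distance from $A$, so they miss $A_k$ for large $k$. The cube $Q_{j+1}(A)$ meets $A_k$ for large $k$.
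\end{proof}

The method uses tolerances $\eps_k\in(0,1]$, penalty parameters $\rho_k\ge1$ and integers $1\le d_k\le l_k$. We put
$$
\eta_k=\Lambda\rho_k2^{1-l_k},\qquad\tau_k=\Lambda\rho_k2^{1-d_k}\ge\eta_k ,
$$
and we require that
\begin{equation}\label{eq:param}
\eps_k\to0,\qquad\rho_k\to\infty,\qquad\tau_k\to0,\qquad\eta_k/\eps_k\to0 .
\end{equation}
Let $\Sigma_k$ be the union of the boundaries, in $\mathbb R^n$, of the cubes of level $d_k$. Let $\Gamma_k$ be the set of vertices of cubes of level $l_k$ that lie on $\Sigma_k$. Sampling on $\Sigma_k$, rather than on all of $X$, saves one dimension in the cost.

\begin{algo}\label{alg}
For $k=1,2,\dots$, perform Step 1. Then perform Steps 2--4 for each node $t'=i2^{-l_k}$, $0\le i<2^{l_k}$.

\smallskip\noindent\textbf{Step 1.} Evaluate the data on a grid in $\Sigma_k\times[0,1]$ that is $2^{-l_k/r}$-dense in that set for the maximum norm.

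\smallskip\noindent\textbf{Step 2.} For $x\in\Gamma_k$, let $\tilde\Phi(x)$ be the approximation of $\Phi_{\rho_k}(x,t')$ given by the Taylor polynomials of degree $r-1$ of the data at a grid point nearest to $(x,t')$. Put $\tilde m=\min_{\Gamma_k}\tilde\Phi$ and
$$
A=\{x\in\Gamma_k:\tilde\Phi(x)\le\tilde m+4\tau_k\},\qquad
B=\{x\in\Gamma_k:\tilde\Phi(x)\le\tilde m+4\eta_k\}.
$$

\noindent\textbf{Step 3.} If $B$ meets $\partial Q_j(A)$ for some $j\in\{0,\dots,d_k\}$, take the least such $j$ and set $z=\first(B\cap\partial Q_j(A))$. Otherwise set $z=\first(A)$.

\smallskip\noindent\textbf{Step 4.} Apply Lemma~\ref{lem:local} to $(t',z,\rho_k,\eps_k)$. Let $(x^k,u^k,v^k)$ equal the result on $[t',t'+2^{-l_k})$.

\smallskip\noindent When all nodes have been treated, issue $(x^k,u^k,v^k)$ with $\delta_k=\eps_k+\eta_k$.
\end{algo}

By the choice of $\Lambda$, the residual of iterate $k$ is at most $\delta_k$ for every $t\in[0,1)$. The set $\Sigma_k$ consists of $n(2^{d_k}+1)$ hyperplane sections of $X$, and Steps 2 and 3 need no evaluations. Hence iteration $k$ uses at most
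\begin{equation}\label{eq:cost}
C\big(2^{d_k}\,2^{nl_k/r}+2^{l_k}\rho_k^2\,\eps_k^{-2}\big)
\end{equation}
evaluations.

\begin{lemma}\label{lem:conv}
Assume \eqref{eq:param}. Let $t\in[0,1)$ be such that $(\mathrm P_t)$ is feasible and
\begin{equation}\label{eq:gap}
\min_{x\in X}\Phi_{\rho_k}(x,t)\ge\phi^*(t)-\eta_k\quad\text{for all large }k .
\end{equation}
Then $\{x^k(t)\}$ converges to a point of $E(t)$.
\end{lemma}

\begin{proof}
Write $\Phi_k=\Phi_{\rho_k}(\cdot,t)$, $\phi^*=\phi^*(t)$ and $E=E(t)$. Let $t_k$ be the node of iteration $k$ whose interval contains $t$. Let $\tilde\Phi_k$, $\tilde m_k$, $A_k$, $B_k$ and $z_k$ be the objects computed at that node. Note that $B_k\subset A_k$, and that $d_k\to\infty$ by \eqref{eq:param}. Throughout, $k$ is large.

\medskip
\noindent\textit{Basic estimates.}
By the choice of $\Lambda$,
\begin{equation}\label{eq:approx}
|\Phi_{\rho_k}(\cdot,t_k)-\Phi_k|\le\eta_k/2\ \text{ on }X,\qquad
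|\tilde\Phi_k-\Phi_k|\le\eta_k\ \text{ on }\Gamma_k .
\end{equation}
With \eqref{eq:gap}, this gives $\tilde m_k\ge\phi^*-2\eta_k$.

For $a\in X$ and $l\ge1$, let $[a]_l$ be obtained by rounding each coordinate down to a multiple of $2^{1-l}$. This rounding maps every dyadic cube of level at most $l$ into itself, and likewise each face of such a cube. If $a\in E$, then $[a]_{d_k}\in\Gamma_k$ and $\tilde\Phi_k([a]_{d_k})\le\phi^*+2\tau_k\le\tilde m_k+4\tau_k$. In particular $\tilde m_k\le\phi^*+2\tau_k$. Therefore
\begin{equation}\label{eq:A}
[a]_{d_k}\in A_k\ \text{ for all }a\in E,\qquad\Phi_k\le\phi^*+7\tau_k\ \text{ on }A_k .
\end{equation}
Similarly, if $a\in E\cap\Sigma_k$, then $[a]_{l_k}\in\Gamma_k$ and $\tilde\Phi_k([a]_{l_k})\le\phi^*+2\eta_k\le\tilde m_k+4\eta_k$. Hence
\begin{equation}\label{eq:B}
a\in E\cap\Sigma_k\quad\Longrightarrow\quad[a]_{l_k}\in B_k\ \text{ and }\ \Phi_k\le\phi^*+7\eta_k\ \text{ on }B_k .
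\end{equation}

Put $V_k=\{x\in X:\Phi_k(x)\le\phi^*+8\tau_k\}$. By \eqref{eq:approx} and \eqref{eq:A}, this set contains $A_k$ and the path of Lemma~\ref{lem:local} from $z_k$ to $x^k(t)$. Since $\rho_k\to\infty$ and $\tau_k\to0$, any accumulation point of points chosen in the sets $V_k$ is feasible and has objective value at most $\phi^*$. Thus
\begin{equation}\label{eq:V}
\max_{x\in V_k}\operatorname{dist}(x,E)\to0 .
\end{equation}
By \eqref{eq:A}, \eqref{eq:V} and Lemma~\ref{lem:select}, for each $j$ we have $Q_j(A_k)=Q_j:=Q_j(E)$ for all large $k$. We distinguish two cases.

\medskip
\noindent\textit{Case 1: $E$ meets none of the boundaries $\partial Q_j$.}
Fix $j$. By \eqref{eq:V}, the set $V_k$ misses $\partial Q_0,\dots,\partial Q_j$ for large $k$, and hence so does $B_k$. Both alternatives in Step 3 then give $z_k\in Q_j$. The path from $z_k$ to $x^k(t)$ lies in $V_k$, so it cannot cross $\partial Q_j$, and $x^k(t)\in Q_j$. As $j$ is arbitrary, $x^k(t)\to\first(E)$.

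\medskip
\noindent\textit{Case 2: there is a least $j$ with $E\cap\partial Q_j\ne\emptyset$.}
For large $k$, we have $j\le d_k$, so $\partial Q_j\subset\Sigma_k$. By \eqref{eq:V}, the set $B_k$ misses $\partial Q_i$ for $i<j$. By \eqref{eq:B}, the set $B_k\cap\partial Q_j$ contains $[a]_{l_k}$ for every $a\in E\cap\partial Q_j$. So Step 3 selects this $j$, and Lemma~\ref{lem:select} gives
$$
z_k=\first(B_k\cap\partial Q_j)\to\first(E\cap\partial Q_j).
$$
By \eqref{eq:gap}, \eqref{eq:approx} and \eqref{eq:B}, the local phase lowers $\Phi_{\rho_k}(\cdot,t_k)$ by at most $9\eta_k$. From \eqref{eq:move} we get $\|x^k(t)-z_k\|\le C\eta_k/\eps_k\to0$. Hence $x^k(t)$ has the same limit as $z_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Let $\{s_k\}$ be a nondecreasing sequence of positive integers tending to infinity, and take
$$
\eps_k=2^{-k},\qquad\rho_k=2^{s_k},\qquad d_k=2s_k,\qquad l_k=k+2s_k .
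$$
Then $\tau_k=\eta_k/\eps_k=2\Lambda2^{-s_k}$, so \eqref{eq:param} holds and $\delta_k\le(1+\Lambda)2^{-k}$. Under (H2), condition \eqref{eq:gap} holds at almost every $t$, as soon as $\rho_k\ge c(t)$. By Lemma~\ref{lem:conv}, $x^k(t)\to\bar x(t)\in E(t)$ a.e. The limit is measurable, so it is a global optimal solution. It is a pw-AKKT solution by Remark~\ref{rem:akkt}.

Put $\nu=\max\{n/r,3\}$. By \eqref{eq:cost}, the first $k$ iterations use at most $C2^{Cs_k}2^{\nu k}$ evaluations. Tolerance $\eps$ is reached by iteration $k(\eps)=\lceil\log_2((1+\Lambda)/\eps)\rceil$. We may therefore take $N(\eps)=C2^{Cs_{k(\eps)}}\eps^{-\nu}$. If $s_k$ grows slowly enough, this is at most $\omega(\eps)\eps^{-\nu}$ for small $\eps$.

(b) Take $\eps_k=2^{-k}$. Since $\mu$ is continuous and $\mu(0)=0$, we can choose $\rho_k\ge k$ such that
$$
k\mu(s)\le\rho_ks+4^{-k}\quad\text{for all }s\in[0,p+m].
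$$
Choose $d_k=l_k$ so that $4^{-k}\le\eta_k<2\cdot4^{-k}$. Then \eqref{eq:param} holds. Since $\theta\le p+m$, hypothesis (H2$_\mu$) gives, for $k\ge c(t)$,
$$
\Phi_{\rho_k}(x,t)\ge\phi(x,t)+k\mu(\theta(x,t))-4^{-k}\ge\phi^*(t)-\eta_k\quad\text{for all }x\in X .
$$
So Lemma~\ref{lem:conv} applies again.
\end{proof}

\section{Applications}\label{sec:appl}

The same arguments apply to ordinary nonlinear programs over $X$. In Definitions~\ref{def:method} and \ref{def:complexity}, we delete the variable $t$ and the integrals, so that the iterates are vectors.

\begin{corollary}\label{cor:finite}
The following statements hold for finite-dimensional problems and deterministic methods.
\begin{itemize}
\item[(a)] No method produces iterates that converge to a solution for every feasible problem of the form $\min\{x_3: x\in[-1,1]^3,\ g(x)\le0\}$ with $g$ convex and of class $C^\infty$.
\item[(b)] Let $n\ge2$. Suppose that a method has complexity $N(\cdot)$ on the problems $\min_X\phi$ with $\|\phi\|_r\le1$, and that $\liminf_{\eps\to0}\eps^{(n-1)/r}N(\eps)=0$. Then its iterates diverge on one of these problems.
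\item[(c)] For every $\omega(\eps)\to\infty$, there is a method with $N(\eps)\le\omega(\eps)\,\eps^{-\max\{(n-1)/r,\,2\}}$ for small $\eps$ whose iterates converge to a global solution of every problem satisfying (H1) and (H2).
\end{itemize}
\end{corollary}

\begin{proof}
(a) Such a method would be consistent. Run the proof of Theorem~\ref{thm:convex} with the constants $a_j=(-1)^j$. All the functions constructed there are then independent of $t$.

(b) Run the proof of Theorem~\ref{thm:lower} without the time intervals and the cutoffs $\zeta_U$, digging one channel at each stage. A ball free of evaluations exists if $N(\eps_j)<M$. This condition replaces \eqref{eq:few}, and it can be met because $N(\eps_j)/M$ is a constant multiple of $\eps_j^{(n-1)/r}N(\eps_j)$. Since $\eps_j<\gamma_j\alpha$, condition (I2) gives $e_jx_1^{k_j}>1/4$ directly.

(c) Use Algorithm~\ref{alg} with a single node. Lemma~\ref{lem:conv} is unchanged, and the count \eqref{eq:cost} becomes $C(2^{d_k}2^{(n-1)l_k/r}+\rho_k^2\eps_k^{-2})$.
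\end{proof}

The functions $g$ constructed in part (a) have minimum value zero. The same statement therefore holds for minimizing a linear function over the set of minimizers in $X$ of a smooth convex function, which is a simple bilevel problem in the sense of \cite{ZCXZ}.

Part (b) shows that, for $C^2$ objectives on a box of dimension at least six, every method with the $O(\eps^{-2})$ complexity of the projected gradient method diverges on some problem. More generally, for any fixed $r$, the same happens in sufficiently high dimension to every method with complexity $O(\eps^{-q})$, where $q$ does not depend on $n$.

\section{Conclusion}\label{sec:concl}

Almost everywhere convergence of the iterates, assumed in \cite{MMO}, cannot be guaranteed by any deterministic method that is consistent on all smooth convex problems. It can be guaranteed under calmness, or under its analogue with a prescribed modulus, even for nonconvex problems. For calm problems with normalized $C^r$ data and $n\ge3r$, Theorems~\ref{thm:lower} and \ref{thm:upper} determine the cost of this guarantee as $\eps^{-n/r}$ evaluations, up to a factor that grows arbitrarily slowly.

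The results have limits. The negative theorems do not cover randomized methods, and they do not exclude the convergence of particular subsequences. The optimal exponent for $n<3r$ is not determined here, nor is the borderline case $N(\eps)=O(\eps^{-n/r})$. Finally, Algorithm~\ref{alg} is designed to save evaluations rather than arithmetic operations, and it is not proposed as a practical solver in high dimension.

\end{document}
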